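# Data fusion under random distributional shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that combine data sources under distribution shift usually need one source in which the relevant variables are recorded for the same units. Often there is none: registers cannot be linked, and potential outcomes under different treatments are never seen together. We show that no such source is needed in the random shift model of Bansak, Paulson and Rothenhäusler, provided that individual shocks are small. The joint distribution of any number of variables can be learned from the histories of their separate marginals, although the model specifies only two moments of each shift.

We determine the minimax error, up to constants, for every population mean and every observation pattern. With shift strength $\kappa$, $n$ units per source and period, and a long enough history, a target that couples $k$ sources has mean-squared error of order
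$$\big(\kappa+\sqrt{\kappa/n}\,\big)^{2^{-\lceil\log_2k\rceil}}.$$
We also find the required length of history and the cost of reporting delays. As consequences, the hybrid proxy predictor can be matched to first order without linked records, and repeated randomized assignment reveals the joint law of all potential outcomes.

## 1 INTRODUCTION

Predictions about a changing population are usually assembled from pieces. In refugee placement, for example, a family is observed in only one location, and its outcomes may reach the analyst through different registers at different times. Many policy questions concern how these pieces fit together. How informative is early employment about later employment? What share of families would do better in one region than in another? What share would find work in at least one region?

Bansak, Paulson and Rothenhäusler (2024), henceforth BPR, model change over time as an accumulation of centered random shifts whose variances are proportional to those in the population. They use this model to justify a hybrid predictor, which applies an older regression of the policy outcome on a proxy to newer proxy data. This predictor starts from a dataset in which the outcomes are recorded together. So do the extensions that BPR sketch for more outcomes and for other data fusion problems.

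We study the general question behind these constructions: *given an arbitrary collection of partial observations of a randomly shifting population, what can be predicted, and how accurately?*

Without shift, the answer is discouraging. Separate samples identify only sums of quantities that can be computed within a single source. Random shift changes this. Two marginals move together to the extent that the two variables are associated within units, so their histories reveal a pairwise association. That association is itself a population mean, and it also shifts. Its movements reveal associations of higher order, and the argument can be repeated until the whole joint distribution is recovered. Each repetition replaces the mean-squared error by its square root. We prove that no method can avoid this loss.

### 1.1 Contributions

**Methodological.** Theorem 1 gives matching upper and lower bounds for every target, observation pattern and sample size, and for every history length up to the time scale $1/\kappa$ of the model. The lower bound holds for Dirichlet shifts, the example that motivates BPR's assumptions. Theorem 2 adds source-specific delays. Theorem 3 extends the upper bound to unknown shift strengths, moderate drift and source-specific shocks.

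**Applied.** Corollary 1 shows that, with large cohorts and enough history, linking proxy records to outcome records has no first-order value for the hybrid approach. Section 5.2 gives optimal rates for features of the joint law of any number of potential outcomes.

## 2 RELATED WORK

**Random distribution shifts.** The proportionality between shift covariances and population covariances is central to Jeong and Rothenhäusler (2022, 2024) and to BPR. Jeong and Rothenhäusler also calibrate shift strength from observed variables, an idea we use in Theorem 3. Jeong et al. (2025) derive optimal weights for past datasets. These papers use the covariance structure to quantify or reduce the error caused by shift. We use it to learn distributions that are never sampled.

**Joint laws from marginals.** Ecological regression (Goodman, 1953) recovers a joint law from variation in its marginals by assuming that a conditional law is invariant. Wu and Mao (2025) identify joint laws of potential outcomes from several trials under an invariance assumption of this kind. In our model, conditional laws shift as well. The broken sample problem (DeGroot and Goel, 1980) also extracts pairwise dependence from unlinked data.

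**Population genetics.** BPR's assumptions are the first two moments of neutral Wright–Fisher drift. Li and Barton (2023) estimate pairwise linkage disequilibrium from the co-movement of allele frequencies, which is the idea behind our first step. Pelizzola et al. (2021) reconstruct dominant haplotypes from several samples of allele frequencies. We place no restriction on the joint law.

**High-frequency statistics.** Our first two steps have counterparts in volatility estimation, with $1/\kappa$ as the number of observations. The first corresponds to spot volatility, without noise (Foster and Nelson, 1996) or with noise (Munk and Schmidt-Hieber, 2010). The second corresponds to leverage and volatility of volatility (Hoffmann, 2002; Wang and Mykland, 2014; Vetter, 2015). Our exponents for these two steps are the ones that this literature suggests. We know of no matching bounds for an arbitrary number of steps.

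Our upper bound iterates the noise correction of Zhou (1996). Our lower bound is a multiscale version of coupling by change of measure (see Arnaudon, Thalmaier and Wang, 2006).

## 3 SETUP

### 3.1 Preliminaries

A unit is described by a variable $Z$ with values in a finite alphabet $\mathcal Z$. In period $t\in\{-T,\dots,0\}$, units follow a random distribution $P_t$, adapted to a filtration $(\mathcal F_t)$. We write $Pg=\sum_zg(z)P(z)$ and $S_t=P_{t+1}-P_t$. To recover BPR's setting, take $Z=(Y_1,Y_2)$ and let $P_t$ be its law at a fixed covariate value.

There are $K$ data sources, described by maps $\phi_1,\dots,\phi_K$ on $\mathcal Z$ that we call *views*. In each period $t\le-1$, source $a$ draws $n$ units and records only $\phi_a(Z)$. Given $\mathcal F_t$, the $Kn$ draws are independent with law $P_t$, and they are $\mathcal F_{t+1}$-measurable. We allow $n=\infty$, meaning that the law of each view under $P_t$ is recorded. The goal is to predict
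$$\tau=P_0f$$
for a given nonconstant function $f$.

The *order* of $f$ is the least $k$ such that $f$ is a sum of functions of at most $k$ views each. The *depth* of $f$ is $j=\lceil\log_2k\rceil$. If $f$ is not a function of $(\phi_1,\dots,\phi_K)$, its depth is infinite.

Let $\mathcal V_\ell$ be the span of the functions of at most $2^\ell$ views. The depth is then the least $j$ with $f\in\mathcal V_j$. Since the alphabet is finite, $\mathcal V_{\ell+1}$ is the span of the products $gg'$ with $g,g'\in\mathcal V_\ell$.

### 3.2 Learning from co-movement

The model of Section 4 implies that, for all functions $g$ and $g'$,
$$\operatorname{Cov}(S_tg,\,S_tg'\mid\mathcal F_t)=\kappa\,\big\{P_t(gg')-P_tg\cdot P_tg'\big\}.\tag{1}$$
Two informal examples show how we use this identity.

**Example 1 (Two unlinked outcomes).** Suppose that $Y_1$ and $Y_2$ are separate views. The changes in their means are observed, so an average over recent periods estimates the left side of (1) for $g=Y_1$ and $g'=Y_2$. Solving gives an estimate of $P_t(Y_1Y_2)$.

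**Example 2 (Four unlinked outcomes).** Example 1 provides estimated histories of $P_t(Y_1Y_2)$ and $P_t(Y_3Y_4)$. Applying (1) with $g=Y_1Y_2$ and $g'=Y_3Y_4$ then gives $P_t(Y_1Y_2Y_3Y_4)$. This requires no knowledge of the third or fourth moments of the shift.

### 3.3 The doubling approach

The errors in the estimated histories of Example 2 are correlated with each other and with the shifts. The following construction removes the resulting bias.

Suppose that $U_s$ and $U'_s$ estimate $P_sg$ and $P_sg'$ from the $N$ periods starting at $s$. For an integer $m\ge4$, set
$$\hat C_s=\frac1{\kappa mN}\sum_{i=2}^{m-2}\big(U_{s+iN}-U_{s+(i-1)N}\big)\big(U'_{s+(i+1)N}-U'_{s+(i-2)N}\big).\tag{2}$$
The second difference is wider than the first on both sides, so the two factors use disjoint blocks of data. We estimate $P_s(gg')$ by $\hat C_s+U_sU'_s$, which uses the $mN$ periods starting at $s$.

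The *doubling approach* starts from sample averages for $\mathcal V_0$ and applies this step $j$ times. The window lengths are given in Appendix A.1.

## 4 PREDICTIONS FROM SEPARATE VIEWS

The first two assumptions are those of BPR, extended to $T$ periods. For now the strength $\kappa\in(0,1/2]$ is constant and known.

**Assumption 1 (Centered shifts).** $\mathbb E[S_t\mid\mathcal F_t]=0$.

**Assumption 2 (Symmetry).** For all $A\subseteq\mathcal Z$, $\operatorname{Var}(S_t(A)\mid\mathcal F_t)=\kappa P_t(A)(1-P_t(A))$.

Applying Assumption 2 to singletons and pairs gives (1). The third assumption says that the variance comes from small shocks.

**Assumption 3 (Small shocks).** For a fixed even integer $p$, a fixed $L\ge\sqrt p$ and all $A\subseteq\mathcal Z$,
$$\mathbb E[|S_t(A)|^p\mid\mathcal F_t]\le(L\sqrt\kappa)^p.$$

The main example is the *Dirichlet chain*. Given the past, it draws $P_{t+1}\sim\operatorname{Dir}(\alpha P_t)$ with $\alpha=1/\kappa-1$, independently of the period-$t$ data. It satisfies Assumption 3 because a $\operatorname{Beta}(a,b)$ variable is sub-Gaussian with variance proxy $1/(4(a+b+1))$ (Marchal and Arbel, 2017).

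Define the minimax error
$$R=\inf_{\hat\tau}\ \sup\ \mathbb E[(\hat\tau-\tau)^2].$$
The infimum is over all functions of the data. The supremum is over all processes that satisfy Assumptions 1–3, with any initial distribution. Set
$$h_0=\kappa+\sqrt{\kappa/n},\qquad h_{\ell+1}=\sqrt{h_\ell},\qquad h_\infty=1.$$
The symbol $\asymp$ denotes equality up to positive constants that depend only on $\mathcal Z$, the views, $f$, $p$ and $L$. All proofs are in Appendix A.

**Theorem 1 (Minimax error of data fusion).** *Let $f$ have finite depth $j$, and let $p\ge2^{j+1}$. For all $\kappa\in(0,1/2]$, $n\in\{1,2,\dots,\infty\}$ and $1\le T\le1/\kappa$,*
$$R\asymp\min\Big\{1,\ \underbrace{h_j}_{\text{moving target}}+\underbrace{\frac{h_j^2}{\kappa T}}_{\text{limited history}}\Big\}.$$
*The doubling approach attains the upper bound, also for $T>1/\kappa$. The lower bound holds for Dirichlet chains with two possible initial distributions. If $\kappa T\ge h_j$, it holds for the single Dirichlet chain started at the uniform distribution.*

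In particular, as $\kappa\to0$, every feature of the joint law of the views can be predicted consistently from a long enough history, even with one unit per source and period. Nothing beyond this joint law can be learned. If $f$ has infinite depth, there are two points with the same views and different values of $f$, and the constant processes at these points produce identical data.

The table lists the first few cases. Its error columns assume $\kappa T\ge h_j$.

| Order of $f$ | Error, $n\ge1/\kappa$ | Error, $n=1$ | History needed for consistency, $n\ge1/\kappa$ |
|---|---|---|---|
| 1 | $\kappa$ | $\kappa^{1/2}$ | $T\ge1$ |
| 2 | $\kappa^{1/2}$ | $\kappa^{1/4}$ | $T\gg1$ |
| 3–4 | $\kappa^{1/4}$ | $\kappa^{1/8}$ | $T\gg\kappa^{-1/2}$ |
| 5–8 | $\kappa^{1/8}$ | $\kappa^{1/16}$ | $T\gg\kappa^{-3/4}$ |

Difficulty increases only when the order passes a power of two. Three views are as hard to combine as four, and five are harder. Samples larger than $1/\kappa$ do not improve the rate. The lower bound is restricted to $T\le1/\kappa$ because expected population variances decay like $(1-\kappa)^T$, so over much longer spans the population degenerates.

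Assumption 3 cannot simply be dropped. Suppose that $P_{t+1}$ is a point mass at a draw from $P_t$ with probability $\kappa$, and equals $P_t$ otherwise. Assumptions 1 and 2 hold, but with probability at least $1/4$ nothing moves in $T\le1/\kappa$ periods. If $j\ge1$, two initial distributions can agree on every view and disagree on the mean of $f$. The worst-case error then stays bounded away from zero.

### 4.1 Delayed views

BPR's problem arises because the most complete data are the oldest. To capture this, suppose that source $a$ has reported only on periods $-T,\dots,-d_a$, where $d_a\ge1$. Let $j(d)$ be the depth of $f$ with respect to the views with $d_a\le d$.

**Theorem 2 (Minimax error with delays).** *Let $f$ have finite depth $j$ with respect to all views. Let $p\ge4K$ and $2\max_ad_a\le T\le1/\kappa$. Then*
$$R\asymp\min\Big\{1,\ \min_a\big(\kappa d_a+h_{j(d_a)}\big)+\frac{h_j^2}{\kappa T}\Big\}.$$

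Up to constants, it is therefore optimal to choose one cutoff and use the sources that report within it. For example, suppose that exact marginals of two binary outcomes arrive immediately, while their exact joint law arrives with delay $d$. The error for the mean of their product is of order $\min\{\kappa d,\sqrt\kappa\}$. Linked data stop improving the rate once they are about $\kappa^{-1/2}$ periods old.

### 4.2 Asymmetric shifts and unknown strength

The doubling approach needs (1) only for functions of disjoint sets of views. If the views share a covariate, that covariate can also be used to calibrate the strength of the shift.

**Theorem 3 (Fusion under asymmetric shifts).** *Let $K\ge2$, and suppose that every view records a numerical covariate $W$. Let $f$ have finite depth $j$, and let Assumption 3 hold with $p\ge2^{j+1}$. In place of Assumptions 1 and 2, suppose that $|\mathbb E[S_t(A)\mid\mathcal F_t]|\le L\kappa$ for all $A$, and that*
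$$\operatorname{Cov}(S_tg,S_tg'\mid\mathcal F_t)=\kappa_t\operatorname{Cov}_{P_t}(g,g')$$
*whenever $g$ and $g'$ are functions of disjoint sets of views. Here the $\kappa_t\in[\kappa/L,L\kappa]$ are unknown nonrandom numbers. For each $v>0$ there is a predictor, not depending on $(\kappa_t)$, with*
$$\mathbb E\big[(\hat\tau-\tau)^2\,\mathbf 1\{\operatorname{Var}_{P_0}(W)\ge v\}\big]\le C_v\Big(h_j+\frac{h_j^2}{\kappa T}\Big).$$

The covariance condition allows each source to have shocks of its own, such as a boom in one regional labor market. Suppose that $S_t$ is a symmetric shift plus one extra shift per view, all conditionally uncorrelated. Suppose also that the extra shift for view $a$ preserves the joint law of the other views. Each extra shift then leaves the mean of at least one of $g$ and $g'$ unchanged, so it adds nothing to their covariance.

## 5 APPLICATIONS

### 5.1 Proxy outcomes without record linkage

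Let $Z=(Y_1,Y_2)$ with $Y_2\in[0,1]$, and let $n=\infty$ as in BPR. Their hybrid predictor of $\tau=P_0Y_2$ is $\tau^C=P_{-1}\mu$, where $\mu(Y_1)$ is the regression of $Y_2$ on $Y_1$ under $P_{-2}$. Computing $\mu$ requires linked records.

**Corollary 1 (Unlinked hybrid approach).** *Let Assumptions 1–3 hold with $p=4$, and let $T\ge\kappa^{-1/2}+2$. There is a predictor $\tau^D$, using only the marginal laws of $Y_1$ up to period $-1$ and of $Y_2$ up to period $-2$, such that*
$$\operatorname{MSE}(\tau^C)\le\operatorname{MSE}(\tau^D)\le\operatorname{MSE}(\tau^C)+C\kappa^{5/4}.$$

BPR show that the gain of the hybrid approach over the standard approach is of order $\kappa$ for an informative proxy. Two unlinked aggregate series deliver this whole gain to first order.

### 5.2 Joint laws of potential outcomes

Let $Z=(Y(1),\dots,Y(K))\in\{0,1\}^K$ list a person's employment outcomes in $K$ locations. Randomly assigning $n$ people to each location in each period yields the views $\phi_a(Z)=Y(a)$. Suppose that the law of $Z$ satisfies Assumptions 1–3 with $p\ge4K$.

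The share of people who do better in $a$ than in $b$ is the mean of $Y(a)(1-Y(b))$, which has depth one. With enough history, its minimax error is of order $h_1$.

The share who would be employed in at least one location is the mean of $1-\prod_a(1-Y(a))$. This multilinear polynomial has degree $K$, and hence order $K$. Its minimax error is of order $h_{\lceil\log_2K\rceil}$. For $K\ge2$, neither share is identified in general when the population does not shift.

## 6 CONCLUSIONS, LIMITATIONS, AND BROADER IMPACT

Random shifts make old data less relevant, and they also reveal how separately observed variables are related. With small, centered and symmetric shifts, the full joint law of the views can be learned. The rate depends on the target only through its depth.

There are several limitations. Identification rests on the covariance identity across views. A common shock that moves two marginals regardless of their association within units would violate it, and the marginals alone may not expose the violation. For potential outcomes, the identity is a substantive assumption that randomization does not guarantee. Our constants are not sharp, and we have not evaluated the method on data. The lower bounds show that high-order targets are learned very slowly, so practical use is most plausible at depth one.

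The results also matter for data release. Publishing aggregates separately over many periods can disclose population-level associations that no single release contains.

## A PROOFS

The constants $c$ and $C$ may change from line to line. They do not depend on $\kappa$, $n$, $T$, the delays or the shift process. The notation $O(\cdot)$ denotes an almost sure bound with such a constant. Since $h_0\le2\sqrt\kappa$, each $h_\ell$ with $\ell$ finite is small when $\kappa$ is small.

### A.1 Proof of Theorem 1: upper bound

Write $\|\xi\|_{q,s}=\operatorname{ess\,sup}\mathbb E[|\xi|^q\mid\mathcal F_s]^{1/q}$. This norm is nondecreasing in $s$. For $q\ge2$ and martingale differences $\xi_i$ after time $s$, the inequalities of Burkholder and Minkowski give
$$\Big\|\sum_i\xi_i\Big\|_{q,s}\le C_q\Big(\sum_i\|\xi_i\|_{q,s}^2\Big)^{1/2}.\tag{3}$$

Call an adapted process $X$, with increments $\Delta X_t=X_{t+1}-X_t$, *$q$-regular* if
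$$|X_t|\le C,\qquad\|\Delta X_t\|_{q,t}\le C\sqrt\kappa,\qquad\mathbb E[\Delta X_t\mid\mathcal F_t]=O(\kappa).$$
By Taylor's theorem, $F(P_t)$ is $p$-regular for every smooth $F$. By (3), a $q$-regular process satisfies, for $\kappa N\le1$,
$$\|X_{s+N}-X_s\|_{q,s}\le C\sqrt{\kappa N},\qquad\mathbb E[X_{s+N}-X_s\mid\mathcal F_s]=O(\kappa N).\tag{4}$$

An *$(N,q)$-local estimator* of $X$ is a family $U_s$, $-T\le s\le-N$, such that $U_s$ is computed from the data of periods $s,\dots,s+N-1$ and
$$\|U_s-X_s\|_{q,s}\le C\sqrt{\kappa N},\qquad\mathbb E[U_s\mid\mathcal F_s]-X_s=O(\kappa N).$$
The bias bound is the square of the error bound. The next lemma will show that a doubling step preserves this relation.

**Lemma 1.** *Let $q\ge2$. Let $X$ and $X'$ be $2q$-regular, with $(N,2q)$-local estimators $U$ and $U'$. Suppose that*
$$\operatorname{Cov}(\Delta X_t,\Delta X'_t\mid\mathcal F_t)=\kappa_tG_t+O(\kappa^{3/2}),$$
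*where $G$ is $q$-regular and the $\kappa_t\in[0,C\kappa]$ are nonrandom. Let $m\ge4$, $h=\kappa N$ and $H=mh\le1$, and put $\rho_s=H^{-1}\sum_{t=s}^{s+mN-1}\kappa_t$. Then the statistic (2) satisfies*
$$\|\hat C_s-\rho_sG_s\|_{q,s}\le C\big(m^{-1/2}+\sqrt H\big),\qquad\mathbb E[\hat C_s\mid\mathcal F_s]-\rho_sG_s=O\big(m^{-1}+\sqrt h+H\big).$$

*Proof.* Let $t_i=s+iN$ and $\mathcal G_i=\mathcal F_{t_i}$. For $0\le i<m$, define
$$\beta_i=\sum_{t=t_i}^{t_{i+1}-1}\big(\Delta X_t-\mathbb E[\Delta X_t\mid\mathcal F_t]\big),\qquad\xi_i=U_{t_i}-\mathbb E[U_{t_i}\mid\mathcal G_i].$$
Define $\beta'_i$ and $\xi'_i$ in the same way. Each of these four variables is $\mathcal G_{i+1}$-measurable, has mean zero given $\mathcal G_i$, and has $\|\cdot\|_{2q,s}$ norm at most $C\sqrt h$.

We have $X_{t_{i+1}}-X_{t_i}=\beta_i+O(h)$ and $U_{t_i}=X_{t_i}+\xi_i+O(h)$. So, up to an error of $\|\cdot\|_{q,s}$ norm at most $Ch^{3/2}$, the $i$th summand in (2) equals
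$$\big[(\beta_{i-1}-\xi_{i-1})+\xi_i\big]\,\big[(\beta'_{i-2}-\xi'_{i-2})+\beta'_{i-1}+\beta'_i+\xi'_{i+1}\big].$$
Expand this into eight products, keeping the terms in parentheses together.

Six products have factors with different indices. As $i$ varies, each of them forms a martingale difference sequence, indexed by the larger index. Their total has mean zero given $\mathcal F_s$ and, by (3), norm at most $Ch\sqrt m$.

The two products with equal indices telescope:
$$\sum_{i=2}^{m-2}\big[(\beta_{i-1}-\xi_{i-1})\beta'_{i-1}+\xi_i\beta'_i\big]=\sum_{i=1}^{m-3}\beta_i\beta'_i+\xi_{m-2}\beta'_{m-2}-\xi_1\beta'_1.$$
The last two terms have norm at most $Ch$.

Let $\Gamma_i=\sum_{t=t_i}^{t_{i+1}-1}\operatorname{Cov}(\Delta X_t,\Delta X'_t\mid\mathcal F_t)$, which is $O(h)$. The variables $\beta_i\beta'_i-\Gamma_i$ are martingale differences of norm at most $Ch$. Adding the three missing blocks $\Gamma_0$, $\Gamma_{m-2}$ and $\Gamma_{m-1}$ costs $O(h)$. Therefore
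$$H\hat C_s=\sum_{i=0}^{m-1}\Gamma_i+E_1+E_2,$$
where $\mathbb E[E_1\mid\mathcal F_s]=0$, $\|E_1\|_{q,s}\le Ch\sqrt m$ and $\|E_2\|_{q,s}\le C(h+mh^{3/2})$.

Finally,
$$\frac1H\sum_{i=0}^{m-1}\Gamma_i-\rho_sG_s=\sum_{t=s}^{s+mN-1}\frac{\kappa_t}H(G_t-G_s)+O(\sqrt\kappa).$$
By (4), this has norm at most $C\sqrt H$ and conditional mean $O(H+\sqrt\kappa)$. Both claims follow because $\kappa\le h\le H$. ∎

We now prove the upper bound. Since $f$ is bounded and $h_j\ge\kappa$, we may assume that $\kappa$ is below any fixed constant. Set
$$N_0=\lceil h_0/\kappa\rceil,\qquad m_\ell=\lceil(\kappa N_\ell)^{-1/2}\rceil,\qquad N_{\ell+1}=m_\ell N_\ell.$$
For $\ell\le j$, we then have $h_\ell\le\kappa N_\ell\le4h_\ell\le1$ and $m_\ell\ge4$.

We claim that for $\ell\le j$ and $g\in\mathcal V_\ell$, the process $P_tg$ has an $(N_\ell,2^{j+1-\ell})$-local estimator.

For $\ell=0$, write $g$ as a sum of functions of single views, and let $\hat g_t$ be the sum of their sample means in period $t$. Let $U_s$ be the average of $\hat g_t$ over the $N$ periods starting at $s$. By (3) and (4),
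$$\mathbb E[U_s\mid\mathcal F_s]-P_sg=O(\kappa N),\qquad\|U_s-P_sg\|_{p,s}^2\le C\Big(\kappa N+\frac1{nN}\Big).\tag{5}$$
For $N=N_0$ we have $1/(nN)\le\kappa N$, which gives the claim.

For the inductive step, it suffices by linearity to treat $gg'$ with $g,g'\in\mathcal V_\ell$. By (1), Lemma 1 applies with $N=N_\ell$, $q=2^{j-\ell}$, $G_t=\operatorname{Cov}_{P_t}(g,g')$ and $\rho_s=1$. Hölder's inequality gives
$$\|U_sU'_s-P_sg\cdot P_sg'\|_{q,s}\le C\sqrt h.$$
Hence $\hat C_s+U_sU'_s$ estimates $P_s(gg')$ within the two bounds of Lemma 1. For $m=m_\ell$, both $1/m$ and $\sqrt h$ are at most $H=\kappa N_{\ell+1}$. This proves the claim.

It remains to fit the last window into the available history. If $j=0$, use (5) with $N=\min\{N_0,T\}$ and $s=-N$. Together with (4), this gives a mean-squared error of at most $C(h_0+1/(nT))$. This suffices because $1/n\le h_0^2/\kappa$.

If $j\ge1$, let $N=N_{j-1}$, so that $h=\kappa N\asymp h_j^2$. If $T<4N$, the claimed bound is of constant order and any constant predictor attains it. Otherwise, carry out the last doubling step with $m=\min\{m_{j-1},\lfloor T/N\rfloor\}$ and $s=-mN$. By Lemma 1 and (4), the mean-squared error for $P_0f$ is at most
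$$C\Big(\frac1m+mh\Big)\le C\Big(h_j+\frac{h_j^2}{\kappa T}\Big).$$
Clipping the predictor to the range of $f$ gives the minimum with $1$. ∎

### A.2 Proof of Theorem 1: lower bound

Let $r=|\mathcal Z|-1$. We first record three facts about the Dirichlet chain.

**Lemma 2.**

*(i) Suppose the chain starts at $P$ in period $-M$, where $1\le M\le1/\kappa$. Then every predictor has mean-squared error at least $\kappa\operatorname{Var}_P(f)/e$.*

*(ii) There is $\eta>0$, depending only on $r$, with the following property. At any fixed time at most $1/\kappa$ steps after a uniform start, $\min_zP_t(z)\ge\eta$ with probability at least $\eta$.*

*(iii) Suppose $\min_zP(z)\ge\eta>0$. Then the Kullback–Leibler divergence of $\operatorname{Dir}(\alpha P)$ from the $r$-dimensional normal law with the same mean and covariance is at most $C_\eta\kappa$.*

*Proof.* (i) Even a predictor that knows $P_{-1}$ has error at least
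$$\kappa\,\mathbb E\operatorname{Var}_{P_{-1}}(f)=\kappa(1-\kappa)^{M-1}\operatorname{Var}_P(f),$$
and $(1-\kappa)^{M-1}\ge1/e$.

(ii) Let $\Pi_t=\prod_zP_t(z)$. The Dirichlet moment formula and the bound $\alpha\ge1/(2\kappa)$ give
$$\mathbb E[\Pi_{t+1}\mid\mathcal F_t]=\Pi_t\prod_{i=0}^r\frac\alpha{\alpha+i}\ge\Pi_t\,e^{-r(r+1)\kappa}.$$
Thus $\mathbb E\Pi_t\ge2\eta$, where $2\eta=(r+1)^{-(r+1)}e^{-r(r+1)}$. The claim follows from $\Pi_t\le\min_zP_t(z)\le1$.

(iii) The first two moments agree, so the divergence is the normal entropy minus the Dirichlet entropy. Use $r$ of the probabilities as coordinates. The normal entropy is
$$\frac r2\log(2\pi e\kappa)+\frac12\sum_z\log P(z).$$
With $a_z=\alpha P(z)$ and the digamma function $\psi$, the Dirichlet entropy is
$$\sum_z\big[\log\Gamma(a_z)-(a_z-1)\psi(a_z)\big]-\big[\log\Gamma(\alpha)-(\alpha-1)\psi(\alpha)\big]-r\psi(\alpha).$$
Stirling's expansion gives $\log\Gamma(a)-(a-1)\psi(a)=\frac12\log(2\pi ea)-a+O(1/a)$ and $\psi(\alpha)=\log\alpha+O(1/\alpha)$. The Dirichlet entropy is therefore
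$$\frac r2\log(2\pi e/\alpha)+\frac12\sum_z\log P(z)+O(\kappa).$$
Since $\kappa\alpha=1-\kappa$, the difference is $O(\kappa)$. ∎

The next lemma is the main step. We move the mean of $f$ by $\delta$ and adjust all coordinates of lower depth, each on its own time scale, so that the data barely change.

**Lemma 3.** *Fix $\eta>0$, and let $f$ have depth $j\le\infty$. There are $c,\kappa_0>0$ and $H_0\in(0,1]$ with the following property. Let $\kappa\le\kappa_0$ and $\min_zP(z)\ge\eta$, and let $M\ge1$ satisfy $H:=\kappa M\le\min\{H_0,2h_j\}$. Consider Dirichlet chains started in period $-M$ and observed in periods $-M,\dots,-1$.*

*(a) For the chain started at $P$, every predictor has mean-squared error at least $cH$.*

*(b) If $j<\infty$, there is $P'$ such that every predictor has mean-squared error at least $c\min\{1,h_j^2/H\}$ for one of the two starts $P$ and $P'$.*

*Proof.* If $j=0$ and $n>1/\kappa$, then $h_0\le2\kappa$. Both $H$ and $h_0^2/H$ are then at most $4\kappa$, and Lemma 2(i) suffices. We exclude this case from now on. We assume $j<\infty$ until the last step, and we relabel the periods as $0,\dots,M$.

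*Step 1: triangular coordinates.* Choose a basis $1,e_1,\dots,e_r$ of the functions on $\mathcal Z$, with the $e_i$ divided into consecutive blocks $0,\dots,j$. We require that $f$ belong to block $j$, and that $1$ and blocks $0,\dots,\ell$ span $\mathcal V_\ell$ for each $\ell<j$. Represent a distribution $Q$ by $x=((Q-P)e_i)_{i\le r}$. Write $x^{(\ell)}$ for block $\ell$, $x^f$ for the coordinate of $f$, and $\mathbf e$ for the unit vector in that coordinate.

Choose $\zeta>0$, depending on $\eta$ but not on $P$, such that each point of the cube $\mathcal C=[-\zeta,\zeta]^r$ represents a distribution with all probabilities at least $\eta/2$. For $x\in\mathcal C$, let $\Lambda(x)$ be the lower triangular Cholesky factor of $(\operatorname{Cov}_Q(e_i,e_{i'}))_{i,i'}$. Let $\nu(x)$ be the law of one period of data. Extend $\Lambda$ and $\nu$ to $\mathbb R^r$ by clipping each coordinate to $[-\zeta,\zeta]$.

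The map $\Lambda$ is bounded and Lipschitz, and its diagonal is bounded away from zero. The law $\nu(x)$ depends only on $x^{(0)}$. Moreover, for $\ell<j$,
$$\text{the rows of }\Lambda(x)\text{ in block }\ell\text{ depend only on }x^{(0)},\dots,x^{(\ell+1)}.\tag{6}$$
Indeed, these rows are determined by the covariances among blocks $0,\dots,\ell$, and a product of two elements of $\mathcal V_\ell$ lies in $\mathcal V_{\ell+1}$.

*Step 2: Gaussian increments.* Let $\mathbb G_y$ be the joint law of the chain
$$x_0=y,\qquad x_{t+1}=x_t+\sqrt\kappa\,\Lambda(x_t)\varepsilon_t,$$
and of its data. Here the $\varepsilon_t$ are independent standard normal vectors. Given the past, the period-$t$ data are drawn from $\nu(x_t)$, independently of $\varepsilon_t$.

For $y\in\frac12\mathcal C$, the law $\mathbb G_y$ is within total variation distance $C\sqrt H$ of the corresponding law for the Dirichlet chain. To see this, consider an intermediate chain that takes Dirichlet steps from points of $\mathcal C$ and Gaussian steps from other points. By Lemma 2(iii) and the chain rule, its divergence from $\mathbb G_y$ is at most $C\kappa M=CH$. It can be coupled to agree with the Dirichlet chain until that chain leaves $\mathcal C$, which has probability at most $CH$ by Doob's inequality. Pinsker's inequality gives the claim.

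*Step 3: a second path.* Generate $x$ and the data from $\mathbb G_0$. Let $\delta_0,\delta_1\ge0$ and $\delta=\delta_0+\delta_1$. Using the same $\varepsilon_t$, define
$$\tilde x_0=\delta_0\mathbf e,\qquad\tilde x_{t+1}=\tilde x_t+b_t+\sqrt\kappa\,A_t\varepsilon_t,\qquad D_t=\tilde x_t-x_t.$$
The drift is
$$b_t^{(\ell)}=-\frac\kappa{h_\ell}D_t^{(\ell)}\quad(\ell<j),\qquad b_t^{(j)}=\frac{\delta_1}M\mathbf e.$$
If $n\le1/\kappa$, take $A_t=\Lambda(\tilde x_t)$. If $n>1/\kappa$, so that $j\ge1$, take the block-$0$ rows of $A_t$ from $\Lambda(x_t)$ and the other rows from $\Lambda(\tilde x_t)$. In this second case, $D_t^{(0)}=0$ for all $t$. In both cases $A_t$ is lower triangular, and $A_t$ and $A_t^{-1}$ are uniformly bounded.

*Step 4: distance between the paths.* Let $u_\ell=\max_{t\le M}\mathbb E|D_t^{(\ell)}|^2$ and $\sigma_\ell=u_0+\dots+u_\ell$. For $\ell<j$, property (6) gives
$$\mathbb E|D_{t+1}^{(\ell)}|^2\le\Big(1-\frac\kappa{h_\ell}\Big)\mathbb E|D_t^{(\ell)}|^2+C\kappa\sigma_{\ell+1}.$$
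Since $D_0^{(\ell)}=0$, it follows that $u_\ell\le Ch_\ell\sigma_{\ell+1}$. Both $h_\ell$ and $\sigma_\ell$ are nondecreasing in $\ell$, so
$$\sigma_\ell\le Ch_\ell\,\sigma_{\ell+1}\qquad(\ell<j).\tag{7}$$

In the last block, $D_t^{(j)}$ equals $(\delta_0+\delta_1t/M)\mathbf e$ plus a centered martingale with second moment at most $CH\sigma_j$. Hence
$$\sigma_j\le\delta^2+C(H+h_{j-1})\sigma_j,$$
where the term $h_{j-1}$ is absent if $j=0$. For small $H_0$ and $\kappa_0$, this gives $\sigma_j\le2\delta^2$. Chebyshev's inequality then gives
$$\mathbb P(D_M^f\ge\delta/2)\ge1-CH.\tag{8}$$

Because $h_\ell=h_{\ell+1}^2$, inequality (7) reads $\sigma_\ell/h_\ell^2\le C\sigma_{\ell+1}/h_{\ell+1}^2$. Therefore
$$\frac{\sigma_\ell}{h_\ell^2}\le C\frac{\delta^2}{h_j^2}\qquad(\ell\le j).\tag{9}$$

*Step 5: the second path also explains the data.* Let $\tilde{\mathbb G}$ be the joint law of $\tilde x$ and the data generated from $x$. We bound its divergence from $\mathbb G_{\delta_0\mathbf e}$ by the chain rule. By convexity, conditioning each step also on the past of $x$ can only increase the bound. The formula for the divergence between two well-conditioned normal laws then gives
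$$\operatorname{KL}(\tilde{\mathbb G}\,\|\,\mathbb G_{\delta_0\mathbf e})\le\sum_{t<M}\mathbb E\Big[C\frac{|b_t|^2}\kappa+C\|A_t-\Lambda(\tilde x_t)\|^2+\operatorname{KL}\big(\nu(x_t)\,\|\,\nu(\tilde x_t)\big)\Big].$$
The first terms sum to at most $C\delta_1^2/H+CH\sum_{\ell<j}u_\ell/h_\ell^2$. For the other terms there are two cases.

- If $n\le1/\kappa$, the second term vanishes. The third is at most $Cn|D_t^{(0)}|^2$, because all cell probabilities are bounded below. Since $h_0^2\le4\kappa/n$, the total is at most $CMn\sigma_0\le CH\sigma_0/h_0^2$.
- If $n>1/\kappa$, the third term vanishes because $D^{(0)}_t=0$. By (6), the second has mean at most $C\sigma_1$. Since $h_1^2\le2\kappa$, the total is at most $CM\sigma_1\le CH\sigma_1/h_1^2$.

In both cases, (9) yields
$$\operatorname{KL}(\tilde{\mathbb G}\,\|\,\mathbb G_{\delta_0\mathbf e})\le C\Big(\frac{\delta_1^2}H+\frac{H\delta^2}{h_j^2}\Big).\tag{10}$$

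*Step 6: conclusion.* Let $\epsilon>0$ be a small constant. For (a), take $\delta_0=0$ and $\delta_1^2=\epsilon H$. For (b), take $\delta_1=0$ and $\delta_0^2=\epsilon\min\{1,h_j^2/H\}$, and let $P'$ be the distribution with coordinates $\delta_0\mathbf e\in\frac12\mathcal C$. Since $H\le2h_j$, the bound (10) is at most $C\epsilon$ in both cases.

For a predictor $\hat\tau$, consider the set of paths and data
$$E=\{|\hat\tau-Pf-x_M^f|\ge\delta/4\}.$$
On the event in (8), at least one of the two paths, paired with the common data, lies in $E$. Thus $\mathbb G_0(E)+\tilde{\mathbb G}(E)\ge1-CH$.

By Pinsker's inequality and Step 2, the probabilities of $E$ under the Dirichlet chains started at $0$ and at $\delta_0\mathbf e$ sum to at least $1-C\sqrt H-C\sqrt\epsilon$. This is at least $1/2$ for small $H_0$ and $\epsilon$. One of the two chains therefore has mean-squared error at least $\delta^2/64$. In (a), the two chains are the same.

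*Step 7: infinite depth.* Use two blocks. The first, together with $1$, spans all functions of $(\phi_1,\dots,\phi_K)$, and it may be empty. The second contains $f$. This span is closed under products, so the first-block rows of $\Lambda$ depend only on the first block.

Take $\delta_0=0$ and $A_t=\Lambda(\tilde x_t)$, with drift $(\delta_1/M)\mathbf e$. The first blocks of the two paths then coincide, and so do their data laws. The last-block argument of Step 4 gives (8), and Step 5 bounds the divergence by $C\delta_1^2/H$. Step 6 now proves (a). ∎

We now prove the lower bound. Take $\eta$ from Lemma 2(ii), and decrease $\kappa_0$ so that $\kappa\le\kappa_0$ implies $2h_j\le H_0$. For $\kappa>\kappa_0$, Lemma 2(i) with a uniform start gives a constant lower bound. So let $\kappa\le\kappa_0$.

If $\kappa T\ge h_j$, start the chain at the uniform distribution and put $M=\lceil h_j/\kappa\rceil\le T$. Then $h_j\le\kappa M\le2h_j$. Condition on $\mathcal F_{-M}$, which fixes all earlier data. By the Markov property, Lemma 2(ii) and Lemma 3(a), the error is at least $c\eta h_j$. This suffices because $h_j^2/(\kappa T)\le h_j$.

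If $\kappa T<h_j$, apply Lemma 3(b) with $M=T$ and $P$ uniform. The error is at least $c\min\{1,h_j^2/(\kappa T)\}$. This suffices because $h_j<h_j^2/(\kappa T)$. ∎

### A.3 Proof of Theorem 2

Put $\theta=\min_a(\kappa d_a+h_{j(d_a)})$. Taking the largest delay shows that $\theta\le\kappa T/2+h_j$.

*Upper bound.* Fix $a$ with $j(d_a)<\infty$. Apply Theorem 1 to the views with delay at most $d_a$ and the periods $-T,\dots,-d_a$, of which there are at least $T/2$. This predicts $P_{1-d_a}f$. By (4), the error for $P_0f$ is at most
$$C\Big(\kappa d_a+h_{j(d_a)}+\frac{h_{j(d_a)}^2}{\kappa T}\Big).\tag{11}$$
If $\kappa T\le h_j$, choose the largest delay. Then (11) is at most $Ch_j^2/(\kappa T)$.

If $\kappa T>h_j$, choose $a$ to attain $\theta$. We may assume $\theta<1$, so that $j(d_a)$ is finite. Then $h_{j(d_a)}\le\theta\le2\kappa T$, and (11) is at most $C\theta$.

*Lower bound.* Delays only remove data, so the lower bound of Theorem 1 still holds. It remains to prove $R\ge c\min\{1,\theta\}$. Choose $\kappa_0$ and $H_0$ so that Lemma 3 holds for every subset of the views, and let
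$$M=\big\lfloor\min\{\theta/4,H_0\}/\kappa\big\rfloor.$$
Theorem 1 already suffices if $\kappa T\le h_j$, if $\kappa>\kappa_0$, or if $M=0$. In the remaining case, $1\le M\le T/2$.

Start the Dirichlet chain at the uniform distribution and condition on $\mathcal F_{-M}$. Only views with $d_a\le M$ provide further data. Give the predictor these views for all periods $-M,\dots,-1$, and let $j'$ be the depth of $f$ with respect to them.

If there are no such views, then $j'=\infty$. Otherwise, the largest of their delays satisfies $\kappa d_a\le\theta/4$, so $h_{j'}\ge3\theta/4$. In both cases $\kappa M\le h_{j'}$. Lemma 2(ii) and Lemma 3(a) now give $R\ge c\kappa M\ge c\min\{1,\theta\}$. ∎

### A.4 Proof of Theorem 3

Smooth functions of $P_t$ are still $p$-regular, so (4), (5) and Lemma 1 remain available. This settles the case $j=0$. Let $j\ge1$, so that $p\ge4$, and assume as before that $\kappa$ is small.

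Write $w(P)=\operatorname{Var}_P(W)$ and $\mathcal O=\{P:w(P)>v/2\}$. Fix a smooth function $\chi$ that equals $0$ on $(-\infty,v/4]$ and $1$ on $[v/2,\infty)$.

For a nonempty set $I$ of views, an *$I$-functional* is a smooth function $F$ of finitely many means $Pg_i$, where the $g_i$ are functions of the views in $I$. Its gradient $\dot F_P=\sum_i(\partial_iF)\,g_i$ is again a function of those views. Since every view records $W$, the variance $w$ is an $I$-functional for every such $I$.

We prove the following by induction on $\ell\le j$. If $1\le|I|\le2^\ell$ and $g$ is a function of the views in $I$, then there is an $I$-functional $F$ such that $F(P)=Pg$ on $\mathcal O$ and $F(P_t)$ has an $(N_\ell,2^{j+1-\ell})$-local estimator.

For $|I|=1$, take $F(P)=Pg$ and use (5). For the inductive step, it suffices to treat $gg'$, where $g$ and $g'$ are functions of disjoint nonempty sets $I$ and $I'$ of at most $2^\ell$ views each. Let $F$ and $F'$ be their functionals, with local estimators $U$ and $U'$. Taylor's theorem and the fourth-moment bound give
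$$\operatorname{Cov}\big(\Delta F(P_t),\Delta F'(P_t)\mid\mathcal F_t\big)=\kappa_t\gamma(P_t)+O(\kappa^{3/2}),\qquad\gamma(P)=\operatorname{Cov}_P(\dot F_P,\dot F'_P).$$
Here $\gamma$ is an $(I\cup I')$-functional. For $P\in\mathcal O$, differentiate the identity $F(P)=Pg$ along the segment from $P$ toward each point mass. This shows that $\dot F_P-g$ is constant, and the same holds for $\dot F'_P-g'$. Hence $\gamma(P)=\operatorname{Cov}_P(g,g')$ on $\mathcal O$.

With $N=N_\ell$ and $q=2^{j-\ell}$, the following three statistics satisfy the error and bias bounds of Lemma 1.

1. The statistic (2) for $F$ and $F'$ estimates $\rho_s\gamma(P_s)$.
2. The statistic (2) for $X_t=X'_t=P_tW$ estimates $\rho_sw(P_s)$. The covariance condition applies because $W$ is a function of view 1 and also of view 2.
3. The plug-in statistic formed from the local estimators of $P_sW$ and $P_s(W^2)$ estimates $w(P_s)$, with error of norm at most $C\sqrt h$.

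The unknown factor $\rho_s$ lies in $[1/L,L]$. Let $\iota$ be a smooth function with $\iota(y)=1/y$ for $y\ge v/(4L)$. Multiplying $y_1y_3\,\chi(y_3)\,\iota(y_2)$ by a suitable cutoff gives a smooth, compactly supported function $\Phi$ such that
$$\Phi\big(\rho\gamma(P),\,\rho w(P),\,w(P)\big)=\gamma(P)\,\chi(w(P))$$
for all $P$ and all $\rho\in[1/L,L]$.

Apply $\Phi$ to the three statistics. The error bound of Lemma 1 is preserved because $\Phi$ is Lipschitz. The bias bound is preserved because the second-order Taylor remainder has conditional mean $O(m^{-1}+H)$.

Adding $U_sU'_s$ gives an estimator, with the same bounds, of the $(I\cup I')$-functional $\gamma\,\chi(w)+FF'$. This functional equals $P(gg')$ on $\mathcal O$. Taking $m=m_\ell$ completes the induction.

By linearity, $f$ has a smooth functional $F_f$ that equals $Pf$ on $\mathcal O$. Choose the last window as in Appendix A.1. The resulting predictor has mean-squared error at most $C_v(h_j+h_j^2/(\kappa T))$ for $F_f(P_0)$. On the event $w(P_0)\ge v$, we have $F_f(P_0)=\tau$. ∎

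### A.5 Proof of Corollary 1

Let $\pi(y)=P_{-2}(Y_1=y)$ and $a(y)=P_{-2}(Y_2\mathbf 1\{Y_1=y\})$. The function inside $a(y)$ lies in $\mathcal V_1$. Applied to the periods $-T,\dots,-3$, Theorem 1 gives $\mathcal F_{-2}$-measurable estimates with
$$\mathbb E(\hat a(y)-a(y))^2\le C\sqrt\kappa.$$
Let $\hat\mu(y)$ be $\hat a(y)/\pi(y)$ clipped to $[0,1]$, and set $\hat\mu(y)=\mu(y)=0$ when $\pi(y)=0$. Define
$$\tau^D=P_{-2}Y_2+S_{-2}\hat\mu.$$
This uses only the stated marginals, because $\hat\mu$ is a function of $Y_1$.

Since $\tau^C=P_{-2}Y_2+S_{-2}\mu$, we have
$$\tau-\tau^C=S_{-1}Y_2+S_{-2}(Y_2-\mu),\qquad\tau^C-\tau^D=S_{-2}(\mu-\hat\mu).$$
These two differences are orthogonal. For the term $S_{-1}Y_2$, this follows from Assumption 1. For the term $S_{-2}(Y_2-\mu)$, it follows from (1), since $Y_2-\mu$ is uncorrelated under $P_{-2}$ with every function of $Y_1$. Using (1) once more,
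$$\operatorname{MSE}(\tau^D)-\operatorname{MSE}(\tau^C)=\kappa\,\mathbb E\operatorname{Var}_{P_{-2}}(\mu-\hat\mu)\ge0.$$
Finally, $|\mu-\hat\mu|\le1$, so
$$\mathbb E\operatorname{Var}_{P_{-2}}(\mu-\hat\mu)\le\sum_y\mathbb E\big[\pi(y)\,|\mu(y)-\hat\mu(y)|\big]\le\sum_y\mathbb E|\hat a(y)-a(y)|\le C\kappa^{1/4}.\qquad∎$$
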